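# Variable Selection in Sparse-Input Neural Networks using Thresholded Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse-input neural network can be trained by following each Adam step with a group thresholding of the input weights. This is usually regarded as a fast way to minimize a penalized loss. In this article, we ask what the iteration actually computes. With full-batch gradients it does not behave like a penalized method: a small threshold excludes almost nothing, and a large one prunes by magnitude alone. With small batches and long momentum, however, the thresholding step is a $t$-test, and this has two consequences.

First, there is an explicit threshold under which, with probability $1-\delta$, the entire training trajectory from a zero input layer equals that of an oracle that knows the important variables. The threshold does not depend on the loss, the activation, the upper layers or the noise level. The only distributional assumption is sign symmetry of the irrelevant variables, and the leading constant is optimal.

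Second, for analytic networks of any depth and independent inputs, the same threshold selects exactly the staircase closure of the target from $O(\log d)$ samples, where $d$ is the number of variables. In particular, it recovers the support of every staircase function, with no validation data.

## 1 Introduction

Variable selection with neural networks is commonly based on penalizing the weights that leave each input node. Feng and Simon (2017) used a sparse group LASSO, and Luo and Halabi (2025) used group SCAD and group MCP. The latter bound the error of suitable local minimizers under curvature and compatibility conditions, and show that the oracle estimator is a stationary point. Dinh and Ho (2020) proved selection consistency for global minimizers of an adaptive group LASSO in fixed dimension. These results concern solutions of an optimization problem, and not the output of a training algorithm.

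The distinction matters here. In their experiments, Luo and Halabi replace the gradient step of composite gradient descent by an Adam step with learning rate $10^{-3}$, and keep the Euclidean thresholding operator with scaling factor one. We call this iteration *thresholded Adam*. It is not a proximal method for the penalized loss, which would require thresholding in Adam's own metric (Yun et al., 2021). We ask which variables it selects.

Several lines of work bear on this question. Xie and Li (2024) showed that the limits of full-batch Adam with decoupled weight decay are KKT points of an $l_\infty$-constrained problem. Baek et al. (2025) showed that per-sample and full-batch Adam have different implicit biases. Adam's update has long been read as a signal-to-noise ratio (Kingma and Ba, 2015; Balles and Hennig, 2018), and Mahsereci et al. (2017) used such ratios to stop training. On the statistical side, the square-root LASSO (Belloni et al., 2011) has a penalty level that is free of the noise variance. For networks, van Cutsem et al. (2024) obtain such a level by normalizing the upper layers and calibrating under the model in which no variable matters.

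Guarantees for training algorithms are known in more restricted models. Abbe et al. (2022) showed that two-layer networks trained layer by layer learn generic merged-staircase functions from $O(d)$ samples. Vural and Erdogdu (2024) and Chen et al. (2026) exploit sparsity in Gaussian index models by specially designed pruning or thresholding procedures for two-layer networks. Declèves et al. (2026) proved support recovery along the trajectory of diagonal linear networks. Du et al. (2025) select the inputs of deep models by Stein's formula, without training the network.

To our knowledge, no earlier result gives finite-sample control of false selections along the training of an arbitrary network. Nor does any give exact selection from $O(\log d)$ samples for a deep network whose layers are all trained together. Our contributions are as follows.

- **Full batches.** We identify two regimes of thresholded Adam, separated by the ratio of the threshold to the learning rate. Neither balances fit against a penalty (Proposition 3.1).
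- **A pathwise oracle property.** With mini-batches, one explicit threshold controls the probability that any irrelevant variable is ever selected. This covers ReLU networks, the Cox loss and data without moments (Theorem 4.1). The leading constant cannot be improved (Proposition 4.2).
- **Exact selection.** For analytic networks of any depth, we determine the selected set exactly when $n\ge C\log d$ (Theorem 4.3). No curvature, identifiability or correct specification is assumed.

Section 2 defines the method and Section 3 discusses its implementation. Section 4 states the main results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Method

### 2.1 Problem setup

We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X\in\mathbb R^d$. We write the network as
$$f_w(x)=F_\theta(Wx),\qquad w=(W,\theta)\in\mathbb R^p .$$
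Here $W\in\mathbb R^{d_1\times d}$ is the input weight matrix, with columns $W_j$. The vector $\theta$ collects all other parameters, including the first bias. Variable $j$ is *selected* when $W_j\neq0$. The norm $\|\cdot\|$ is Euclidean.

At step $t$, back-propagation on a batch $I_t$ gives a gradient $g^t$ of the batch loss plus the ridge term $\alpha\|w\|^2$, where $\alpha\ge 0$. Its block for $W_j$ is
$$g^t_j=\sum_{i\in I_t}e^t_i\,X_{ij}+2\alpha W^{t-1}_j. \tag{1}$$
The back-propagated errors $e_i^t\in\mathbb R^{d_1}$ and the gradient in $\theta$ are measurable functions of $\theta^{t-1}$ and $(W^{t-1}X_i,Y_i)_{i\in I_t}$. This holds for the squared, cross-entropy and batchwise Cox losses, and for any activation with any convention at its kinks.

### 2.2 Thresholded Adam

Starting from $m^0=v^0=0$, and with all operations taken coordinatewise, put
$$m^t=\beta_1m^{t-1}+(1-\beta_1)g^t,\qquad v^t=\beta_2v^{t-1}+(1-\beta_2)(g^t)^2,\qquad u^t=\frac{m^t}{\sqrt{v^t}+\varepsilon},$$
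where $\varepsilon\ge 0$ and $0/0=0$. The update is
$$\theta^t=\theta^{t-1}-\eta u^t_\theta,\qquad W^t_j=h\big(W^{t-1}_j-\eta u^t_j\big). \tag{2}$$
The *bias-corrected* version divides $m^t$ by $1-\beta_1^t$ and $v^t$ by $1-\beta_2^t$ before forming $u^t$. We write $\hat S_t=\{j:W_j^t\ne0\}$.

The operators of Luo and Halabi (2025), with scaling factor one, shorten a vector of length $r$ by the following amounts:
$$\begin{aligned}
\text{GLASSO: }&\min\{r,\lambda\},\\
\text{GSCAD }(a>2)\text{: }&\min\{r,\ \lambda,\ (a\lambda-r)_+/(a-2)\},\\
\text{GMCP }(a>1)\text{: }&\min\{r,\ (a\lambda-r)_+/(a-1)\}.
\end{aligned}\tag{3}$$
All three satisfy
$$h(z)=0\iff\|z\|\le\lambda,\qquad \|h(z)-z\|\le\lambda . \tag{4}$$
Our main results use only (4). The relevant tuning parameter is the ratio
$$\kappa=\lambda/\eta,$$
because a zero column remains zero at step $t$ exactly when $\|u_j^t\|\le\kappa$.

## 3 Implementation

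### 3.1 Full-batch updates

Luo and Halabi describe one gradient of the full smooth objective $\bar{\mathcal L}$, the loss plus the ridge term, per epoch. We treat this case first.

**Proposition 3.1.** *Consider bias-corrected thresholded Adam with $0<\beta_1\le\beta_2<1$ and $g^t=\nabla\bar{\mathcal L}(w^{t-1})$. Let $\Gamma=\sqrt{(1-\beta_1)/(1-\beta_2)}$ and $\omega=\eta\Gamma\sqrt{d_1}$.*

*(i) Suppose $\kappa<\sqrt{d_1}$ and $\nabla\bar{\mathcal L}$ is $H$-Lipschitz on the set of iterates. If $W_j^{t-1}=W_j^t=0$, then*
$$\min_k|g^t_{kj}|\le\frac{C\eta+\varepsilon}{1-\kappa/\sqrt{d_1}},\qquad C=\frac{2\sqrt2\,H(\Gamma+1)\sqrt p}{1-\beta_2}.$$

*(ii) Suppose $\kappa>\Gamma\sqrt{d_1}$, that is, $\lambda>\omega$. Then the following hold for all data.*

- *A zero column stays zero forever.*
- *Under GLASSO, all columns vanish after at most $\lceil\max_j\|W_j^0\|/(\lambda-\omega)\rceil$ steps.*
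- *Under GSCAD or GMCP, a column of norm below $a(\lambda-\omega)$ vanishes in finitely many steps. A column of norm above $a\lambda+\omega$ is not shrunk at the next step.*

In regime (i), exclusion requires a partial derivative of the order of the step size. In regime (ii), group LASSO returns the null network, and the concave penalties prune irreversibly by magnitude, at a level near $a\lambda$. When $\beta_1=\beta_2$, the two regimes cover every $\kappa\ne\sqrt{d_1}$.

### 3.2 Mini-batch updates and tuning parameter selection

For the rest of the article, we use the following implementation.

1. Split the sample into $N$ fixed batches and visit them cyclically.
2. Take $\beta_1=\beta_2=\beta\in(0,1)$, a choice advocated for other reasons by Orvieto and Gower (2025). Omit the bias correction, which acts as a warm-up.
3. Start from $W^0=0$, with $\theta^0$ chosen independently of the data.
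4. For a run of $T$ steps and an error level $\delta\in(0,1)$, set $\lambda=\kappa_*\eta$, where
$$\kappa_*=\sqrt{2\,d_1\,\nu\,\log\frac{2d_1dT}{\delta}},\qquad \nu=\frac{1-\beta}{1-\beta^N}. \tag{5}$$

Since $\nu^{-1}=\sum_{i<N}\beta^i$ and $\beta^{-N}\ge1+N(1-\beta)$, we have
$$1/N\le\nu\le1/N+(1-\beta). \tag{6}$$

To see the idea, freeze the weights, put $\varepsilon=0$, and let the momentum window span many epochs. Then a coordinate of $u^t$ is close to the mean of the $N$ batch gradients divided by their root mean square. This ratio equals $\mathsf t/\sqrt{\mathsf t^2+N-1}$, where $\mathsf t$ is their Student statistic. The rule $\|u_j^t\|\le\kappa$ is therefore a test of significance. The next section shows that the test remains valid while the weights move and the same data are reused.

## 4 Theoretical Properties

### 4.1 Oracle properties

For $A\subseteq\{1,\dots,d\}$, the *oracle run on $A$* is the same algorithm, with the same initialization and batches, applied with the columns outside $A$ held at zero.

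**Condition 4.1 (Sign symmetry).** For every $j\notin A$, the vectors $(X_j,X_A,Y)$ and $(-X_j,X_A,Y)$ have the same law.

This holds if each variable outside $A$ is symmetric and independent of $(X_A,Y)$. Those variables may depend on one another arbitrarily, and no moments are required. An independent variable with a known asymmetric law can be made symmetric by a centered, randomized probability integral transform.

**Theorem 4.1 (Pathwise oracle property).** *Suppose Condition 4.1 holds. Use the implementation of Section 3.2 with any gradients of the form (1), any operator satisfying (4), any $\eta>0$ and $\varepsilon,\alpha\ge0$, and any $\kappa\ge\kappa_*$. With probability at least $1-\delta$, the iterates $w^0,\dots,w^T$ equal those of the oracle run on $A$. In particular,*
$$\mathbb P\big(\hat S_t\subseteq A\ \text{ for all } t\le T\big)\ge1-\delta .$$

The conclusion holds at all times simultaneously, so it survives any data-dependent stopping rule. No bound on the upper weights is needed. Luo and Halabi use the ridge term to stop the network from evading the penalty by inflating its later layers. Such inflation cannot admit a false variable here, because it scales the numerator and denominator of the test together.

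The proof combines two classical ideas. One is the comparison with an oracle run, as in Tropp and Gilbert (2007) and Wainwright (2009). The other is the analysis of Student's statistic under sign symmetry by Efron (1969). The new step is that Adam's second moment normalizes its first moment along a moving trajectory.

**Remark 4.1.** Since $|u^t_{kj}|\le1$, the threshold is useful only if $2\nu\log(2d_1dT/\delta)<1$. Thus both $N$ and $1/(1-\beta)$ must exceed a multiple of $\log(dT)$. The theorem says nothing useful about full batches.

**Proposition 4.2 (Sharpness).** *Fix $d_1$ and $\delta$. Let $N=n$, $\beta=1-n^{-3/2}$, $T=n^2$ and $\varepsilon=0$, and let $n\to\infty$ with $\log n\ll\log d\ll n$. Then $\kappa_*^2=(2+o(1))\,d_1\log d/n$. There are a loss and a distribution satisfying Condition 4.1 with $A=\emptyset$ such that, for every $b\in(0,2)$, the choice $\kappa^2=b\,d_1\log d/n$ selects some variable with probability tending to one.*

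### 4.2 Statistical guarantees for variable selection

We now determine which variables enter.

**Condition 4.2 (Data).** Condition 4.1 holds with $A=S$, where the law of $(X_S,Y)$ does not depend on $d$. The variables $X_j$, $j\in S$, are independent and centered, and $\mathbb Ee^{b|X_j|}<\infty$ for some $b>0$. All moments of $Y$ are finite.

**Condition 4.3 (Network and loss).** The network is a multi-layer perceptron with biases and $D\ge1$ hidden layers of arbitrary fixed widths. Its activation $\sigma$ is real analytic and not a polynomial, and each derivative of order at least one is bounded. The loss satisfies $\partial_f\ell(f,y)=\mu(f)-y$, where $\mu$ is the identity or the logistic function.

Condition 4.3 covers half the squared error and the cross-entropy, with tanh, sigmoid, Softplus or GeLU activations. The regression function need not be representable by the network.

Put $R_0=\emptyset$ and
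$$R_{r+1}=R_r\cup\big\{j\in S\setminus R_r:\ \mathbb E[YX_j\mid X_{R_r}]\text{ is not almost surely zero}\big\}.$$
We call $R=\bigcup_rR_r$ the *staircase closure*. For uniform binary inputs, $R=S$ is the merged-staircase property of Abbe et al. (2022), when $S$ is the support of the regression function.

We feed the network the rescaled inputs $c_jX_j$, with constants $c_j>0$. Rescaling changes neither $R$ nor the conditions. Let $G(w,Z)$ be the gradient of the single-observation objective for the network restricted to $S$, where $Z=(X_S,Y)$. Define, coordinatewise,
$$\bar G=\mathbb EG,\qquad Q=(\mathbb EG^2)^{1/2},\qquad V=\frac{\bar G}{Q+\varepsilon}.$$
The *oracle flow* is the solution of
$$\frac{d\bar w}{d\tau}=-V(\bar w),\qquad \bar w(0)=(0,\theta^0), \tag{7}$$
extended by zero columns outside $S$. It depends on neither $n$ nor $d$.

**Theorem 4.3 (Exact selection).** *Suppose Conditions 4.2 and 4.3 hold, and fix $\varepsilon>0$ and $\alpha\ge0$. For Lebesgue-almost every $(\theta^0,c_S)$ there is $\tau_0>0$ with the following property.*

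*Let $\bar\tau>0$ and $\delta\in(0,1/2)$. Use the implementation of Section 3.2 with any operator satisfying (4), and with*
$$N=n,\qquad\beta=1-n^{-3/2},\qquad\eta=n^{-2},\qquad T=\lceil\bar\tau n^2\rceil,\qquad\kappa=\kappa_* .$$
*There is a constant $C$, depending neither on $d$ nor on the law of the variables outside $S$, such that if $d\ge 2$ and $n\ge C\log d$, then with probability at least $1-2\delta$:*

*(i) **Selected set:** $\bigcup_{t\le T}\hat S_t=R$.*

*(ii) **Final support:** $\hat S_T=R$, provided $\bar\tau\le\tau_0$.*

*(iii) **Trajectory:** $\max_{t\le T}\|w^t-\bar w(\eta t)\|\le C\sqrt{\log(dn)/n}$.*

The order $\log d$ is optimal. By Fano's inequality, it is already needed to find $j$ when $Y$ is $X_j$ plus Gaussian noise. The tuning parameters involve no property of the distribution, and the algorithm does not need to know $|S|$.

**Remark 4.2.** The proof expands the flow for small times, an idea that Abbe et al. (2022) used for two-layer networks. They require generic coefficients in the target to rule out cancellations. Here genericity is required only of quantities that the user controls. It holds almost surely if $\theta^0$ has a density and the $c_j$ are drawn independently and uniformly from $[1,2]$. Thus every staircase target is covered. Their conclusion concerns prediction, while ours concerns selection and the approximation in (iii).

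## 5 Examples

We apply the results to the simulation designs of Luo and Halabi (2025), with independent symmetric inputs and a network satisfying Condition 4.3.

**Example 5.1 (Hierarchical signal).** Let $Y=X_1+X_1X_2+\text{noise}$ with inputs in $\{\pm1\}$. Then $\mathbb E[YX_1]=1$ and $\mathbb E[YX_2\mid X_1]=X_1$, so $R=\{1,2\}$. The variable $X_2$ is recovered although it is uncorrelated with $Y$.

**Example 5.2 (Nonlinear regression).** Let the inputs be standard normal and
$$Y=\log(|X_1|+0.1)+X_1X_2+X_2+e^{X_3+X_4}+\text{noise}.$$
Then $R_1=\{2,3,4\}$ and $\mathbb E[YX_1\mid X_{R_1}]=X_2$. All four variables, and no others, are selected from $O(\log d)$ samples.

**Example 5.3 (XOR signal).** Let $Y=X_1X_2+\text{noise}$. Condition 4.1 holds with $A=\emptyset$. By Theorem 4.1, for every network and every $n$, nothing is selected with probability at least $1-\delta$. For this signal, the zero start fails and a dense start such as theirs has a real role.

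**Example 5.4 (The reported tuning ranges).** The experiments of Luo and Halabi use $d_1=10$ and $\eta=10^{-3}$. Their table of search ranges has a separate row for the LASSO-type network, $\lambda\in[5\cdot10^{-4},2\cdot10^{-3}]$. This gives $\kappa\le2<\sqrt{10}$, which is regime (i) of Proposition 3.1. The general high-dimensional range is $\lambda\in[0.01,0.5]$. With Adam's default parameters $\Gamma=10$, so every $\lambda\geq0.032$ is in regime (ii).

This would account for their observation that excluded variables seldom return. It also suggests that the optimizer contributes to the reported gap between group LASSO and the concave penalties. We have not rerun the experiments, and the constant in part (i) is too large to quantify the effect at their step size.

## 6 Discussion

Thresholding after an Adam step compares a self-normalized statistic with a constant. With full batches, that statistic is essentially a sign and carries little evidence about relevance. With many batches and long momentum, it is a valid test statistic throughout training. The mismatch between Adam's metric and the Euclidean thresholding operator is what makes a universal threshold possible.

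The results have several limitations. Condition 4.1 excludes irrelevant variables that are correlated with important ones. The mini-batch guarantees require a zero input layer at initialization, so they do not cover the backward path. The constant in Theorem 4.3 is not explicit and depends on the target, the network, the initialization, the input scales, $\varepsilon$, $\alpha$, $\bar\tau$ and $\delta$. For long runs, that theorem identifies the variables that are ever selected, and does not exclude the later removal of one of them. Finally, ReLU networks and the Cox loss are covered by Theorem 4.1 but not by Theorem 4.3.

## Appendix A Proofs

### A.1 Proof of Proposition 3.1

Fix a coordinate. The bias-corrected moments are $\hat m=\sum_{l<t}p_lg^{t-l}$ and $\hat v=\sum_{l<t}q_l(g^{t-l})^2$, with probability weights $p_l\propto\beta_1^l$ and $q_l\propto\beta_2^l$. Since $\beta_1\le\beta_2$, we have $p_l/q_l\le p_0/q_0\le\Gamma^2$. Jensen's inequality gives $\hat m^2\le\Gamma^2\hat v$. Hence every coordinate of $u^t$ is at most $\Gamma$ in absolute value, and $\eta\|u_j^t\|\le\omega$.

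**Part (i).** By (4), each step has length at most $\eta\Gamma\sqrt p+\lambda\sqrt d\le\eta(\Gamma+1)\sqrt p$. So, in each coordinate,
$$|g^{t-l}-g^t|\le lH\eta(\Gamma+1)\sqrt p .$$
Under both $(p_l)$ and $(q_l)$, the second moment of $l$ is at most $2/(1-\beta_2)^2$. The triangle inequality in the weighted $l_1$ and $l_2$ norms gives
$$|\hat m-g^t|\le C\eta/2,\qquad \big|\sqrt{\hat v}-|g^t|\big|\le C\eta/2 .$$
If $W_j^{t-1}=W_j^t=0$, then $\|u_j^t\|\le\kappa$. So some $k$ has $|u^t_{kj}|\le\rho:=\kappa/\sqrt{d_1}$. For that coordinate,
$$|g^t_{kj}|-C\eta/2\le\rho\,\big(|g^t_{kj}|+C\eta/2+\varepsilon\big),$$
which gives the claim.

**Part (ii).** The Adam step changes the norm of a column by at most $\omega<\lambda$. A zero column therefore stays zero, and under GLASSO
$$\|W_j^t\|\le\big(\|W_j^{t-1}\|-(\lambda-\omega)\big)_+ .$$
For the concave penalties, suppose $\|W_j^{t-1}\|\le r_0<a(\lambda-\omega)$. After the Adam step the norm is at most $r_0+\omega$. By (3), the column is then either set to zero or shortened by at least
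$$\min\Big\{\lambda,\ \frac{a\lambda-r_0-\omega}{a-1}\Big\}>\omega .$$
Its norm thus falls by a fixed positive amount at each step until it vanishes. The last assertion holds because $h(z)=z$ for $\|z\|\ge a\lambda$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: Reduction to the oracle run.** Let $\tilde e_i^t$ be the back-propagated errors of the oracle run on $A$. They are functions of $\mathcal D=(\theta^0,(X_{i,A},Y_i)_{i\le n})$. For $j\notin A$, put
$$\tilde g_j^t=\sum_{i\in I_t}\tilde e_i^tX_{ij},$$
and let $\tilde m_j^t$, $\tilde v_j^t$ and $\tilde u_j^t$ be the Adam quantities formed from this sequence.

Suppose that $\|\tilde u_j^t\|\le\kappa$ for all $j\notin A$ and $t\le T$. We show by induction that the two runs agree. If they agree through step $t-1$, their errors and their gradients in $(W_A,\theta)$ agree through step $t$. By (1), we also have $u_j^t=\tilde u_j^t$ for $j\notin A$. By (4), these columns stay zero, so the runs agree at step $t$.

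**Step 2: Self-normalization.** Fix $j\notin A$, a neuron $k$ and a time $t$. For a batch $b$, let $J_b$ be the set of times $r\le t$ at which it was visited, and put
$$M_b=\sum_{r\in J_b}(1-\beta)\beta^{t-r}\tilde g^r_{kj}.$$
Then $\tilde m^t_{kj}=\sum_bM_b$. The elements of $J_b$ are $N$ apart, so $\sum_{r\in J_b}(1-\beta)\beta^{t-r}\le\nu$. The Cauchy–Schwarz inequality within each batch gives
$$\sum_bM_b^2\le\nu\sum_b\sum_{r\in J_b}(1-\beta)\beta^{t-r}(\tilde g^r_{kj})^2=\nu\,\tilde v^t_{kj}. \tag{8}$$

**Step 3: Randomization.** Let $\xi_1,\dots,\xi_N$ be independent uniform signs, independent of everything else. Multiply $X_{ij}$ by $\xi_b$ for every $i$ in batch $b$. By Condition 4.1, this preserves the joint law of $\mathcal D$ and $(X_{ij})_{i\le n}$. It leaves the errors $\tilde e_i^r$ and the moment $\tilde v^t_{kj}$ unchanged, and replaces $\tilde m^t_{kj}$ by $\sum_b\xi_bM_b$.

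Conditionally on the data, Hoeffding's inequality and (8) give
$$\mathbb P\Big(\Big|\sum_b\xi_bM_b\Big|>x\sqrt{\tilde v^t_{kj}}\Big)\le2e^{-x^2/(2\nu)} .$$
This also holds when $\tilde v^t_{kj}=0$, since then every $M_b$ is zero. Hence $\mathbb P(|\tilde u^t_{kj}|>x)\le2e^{-x^2/(2\nu)}$.

Take $x=\kappa/\sqrt{d_1}$ and sum over $k$, $j$ and $t$. The hypothesis of Step 1 fails with probability at most
$$2d_1dT\,e^{-\kappa^2/(2\nu d_1)}\le\delta .\qquad ∎$$

### A.3 Proof of Proposition 4.2

We first record a bound that is also used below. For $N=n$, let $\pi_{t,i}$ be the sum of $(1-\beta)\beta^{t-r}$ over the times $r\le t$ at which observation $i$ was visited. The visits to any two observations alternate. The difference of their weights is therefore an alternating sum of decreasing terms, each at most $1-\beta$. Since $\sum_i\pi_{t,i}=1-\beta^t$, it follows that
$$\Big|\pi_{t,i}-\frac{1-\beta^t}{n}\Big|\le1-\beta. \tag{9}$$

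The formula for $\kappa_*^2$ follows from (5) and (6). Let all $X_{ij}$ and $Y_i$ be independent uniform signs, and let the loss of observation $i$ be $-Y_i\mathbf 1^\top WX_i$. In the notation of Section A.2 with $A=\emptyset$, we have $\tilde v^T_{kj}=1-\beta^T$ and $\beta^T\le e^{-\sqrt n}$. By (9), for every $k$,
$$\tilde u^T_{kj}=-\bar\xi_j+O(n^{-1/2}),\qquad\bar\xi_j=\frac1n\sum_iY_iX_{ij},$$
with a deterministic bound on the remainder.

If no variable is selected through step $T$, then $\|\tilde u_j^T\|\le\kappa$ for all $j$. This forces $|\bar\xi_j|\le(1+o(1))\sqrt{b\log d/n}$ for all $j$.

The $\bar\xi_j$ are independent averages of $n$ uniform signs. The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives $\log\mathbb P(|\bar\xi_j|>x)=-(1+o(1))nx^2/2$ when $n^{-1/2}\ll x\ll1$. The probability that nothing is selected is therefore at most $(1-d^{-b/2+o(1)})^d$, which tends to zero. ∎

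### A.4 Lemmas for Theorem 4.3

Throughout this section, the network is restricted to $S$, and constants do not depend on $n$ or $d$.

By Condition 4.3, every derivative of $G(w,Z)$ in $w$ is bounded, on compact sets of $w$, by a polynomial in $\|Z\|$. All moments of $Z$ are finite. Hence $\bar G$ and $Q^2$ are smooth. Moreover, $Q$ is locally Lipschitz, by the triangle inequality in $L_2$. So $V$ is locally Lipschitz, with coordinates bounded by one, and (7) has a unique global solution.

Let $\mathcal M=\{w:W_j=0\text{ for all }j\in S\setminus R\}$. For $w\in\mathcal M$ and $j\in S\setminus R$, both $f_w$ and $\nabla F_\theta$ depend on the data only through $X_R$. Also $\mathbb E[X_j\mid X_R]=0$ by independence, and $\mathbb E[YX_j\mid X_R]=0$ by the definition of $R$. Therefore
$$\bar G_j(w)=c_j\,\mathbb E\big[(\mu(f_w)-Y)X_j\nabla F_\theta\big]=0\qquad(w\in\mathcal M,\ j\in S\setminus R). \tag{10}$$
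In particular, the flow stays in $\mathcal M$.

**Lemma A.1 (Adam's moments).** *Use the parameters of Theorem 4.3, and suppose $\kappa\le1$. With probability at least $1-\delta$, the oracle run on $S$ satisfies, for all $t\le T$,*
$$\big\|m^t-(1-\beta^t)\bar G(w^{t-1})\big\|+\big\|v^t-(1-\beta^t)Q^2(w^{t-1})\big\|\le Cn^{-1/2}.$$

*Proof.* By the Cauchy–Schwarz inequality, the coordinates of $u^t$ are bounded by one. By (4), each coordinate of $w$ then moves by at most $2\eta$ per step. The iterates therefore lie in the cube $K$ with center $w^0$ and half-width $2(\bar\tau+1)$.

Let $\phi$ be a coordinate of $G$ or of $G^2$, and put $\Lambda(Z)=\sup_K(|\phi|+\|\nabla_w\phi\|)$. Write $\mathbb P_n$ for the sample average. Each derivative in $w$ of $(\mathbb P_n-\mathbb E)\phi$ has expected squared $L_2(K)$ norm at most $C/n$. By the Sobolev embedding on $K$ and Markov's inequality, with probability at least $1-\delta$,
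$$\sup_K|(\mathbb P_n-\mathbb E)\phi|\le Cn^{-1/2},\qquad\mathbb P_n\Lambda\le C \tag{11}$$
for all of the finitely many $\phi$. We work on this event.

The moment to be estimated is
$$\sum_{r\le t}(1-\beta)\beta^{t-r}\phi(w^{r-1},Z_{i(r)}),$$
where $i(r)$ is the observation visited at time $r$. First replace $w^{r-1}$ by $w^{t-1}$. Group the lags $t-r$ into consecutive blocks of length $n$, each of which contains any observation at most once. The error is at most
$$\sum_{l\ge0}(1-\beta)\beta^{ln}\cdot C\eta(l+1)n\cdot n\,\mathbb P_n\Lambda\le\frac{C\eta\,(n\nu)^2}{1-\beta}\le Cn^{-1/2},$$
where we used $n\nu\le2$, from (6).

The sum has become $\sum_i\pi_{t,i}\,\phi(w^{t-1},Z_i)$. By (9), it differs from $(1-\beta^t)\mathbb P_n\phi(w^{t-1},\cdot)$ by at most $n(1-\beta)\mathbb P_n\Lambda\le Cn^{-1/2}$. The first bound in (11) completes the proof. ∎

We next study the flow near time zero. For $j\in R$ and a multi-index $\gamma\in\mathbb N_0^R$ with $\gamma_j=0$, put
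$$M_{j\gamma}=\mathbb E[YX_jX^\gamma],\qquad\mathcal G_j=\{\gamma:\gamma_j=0,\ M_{j\gamma}\ne0\}.$$
Polynomials are dense in $L_2$ of a law with an exponential moment. So if $j\in R_{r+1}\setminus R_r$, then $\mathcal G_j$ contains an index supported on $R_r$.

Consider the monotone map
$$(o_j)_{j\in R}\mapsto\Big(1+\min_{\gamma\in\mathcal G_j}\gamma\cdot o\Big)_{j\in R},$$
with $0\cdot\infty=0$, and iterate it from $o\equiv\infty$. The iterates are nonincreasing, and the $r$-th iterate is finite on $R_r$. They therefore stabilize at positive integers satisfying
$$o_j=1+\min_{\gamma\in\mathcal G_j}\gamma\cdot o. \tag{12}$$
Let $\mathcal G_j^*$ be the finite, nonempty set of minimizers in (12). Each of its elements is supported on $\{i:o_i<o_j\}$ and satisfies $|\gamma|<o_j$.

Put
$$\rho_j(\theta)^2=\mathbb E\big[(\mu(F_\theta(0))-Y)^2X_j^2\big].$$
This is positive for every $\theta$. Otherwise $YX_j$ would be a constant multiple of $X_j$, and independence and centering would make every $M_{j\gamma}$ zero.

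For vectors $U_i\in\mathbb R^{d_1}$, let $U^\gamma$ be the list containing $\gamma_i$ copies of each $U_i$. Let $\nabla^{|\gamma|+1}F_\theta(0)[U^\gamma]\in\mathbb R^{d_1}$ be the derivative tensor contracted with this list.

**Lemma A.2 (Expansion of the flow).** *For $j\in R$, we have $c_j\bar W_j(\tau)=\tau^{o_j}(K_j+o(1))$ as $\tau\downarrow0$. The vectors $K_j$ are defined recursively, at $\theta=\theta^0$, by*
$$K_j=\frac1{o_j}\operatorname{diag}_k\!\Big(\frac{c_j^2}{c_j\rho_j(\theta)\,|\partial_kF_\theta(0)|+\varepsilon}\Big)\sum_{\gamma\in\mathcal G_j^*}\frac{M_{j\gamma}}{\gamma!}\,\nabla^{|\gamma|+1}F_\theta(0)[K^\gamma]. \tag{13}$$

*Proof.* Put $U_j=c_j\bar W_j$ and
$$B_j(\theta,U)=\mathbb E\Big[YX_j\,\nabla F_\theta\Big(\sum_{i\in R\setminus\{j\}}U_iX_i\Big)\Big].$$
When $U_j=0$, the part of $\bar G_j$ containing $\mu(f_w)$ vanishes by independence and centering, and so does the ridge term. Hence $\bar G_j=-c_jB_j+O(\|U_j\|)$, and
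$$\dot U_j=P_j(\tau)\big[B_j(\bar\theta(\tau),U(\tau))+O(\|U_j\|)\big],\qquad P_j(\tau)=\operatorname{diag}_k\Big(\frac{c_j^2}{Q_{kj}(\bar w(\tau))+\varepsilon}\Big). \tag{14}$$
The matrix $P_j$ is continuous, and $P_j(0)$ is the diagonal matrix in (13). For every $r\ge1$, Taylor's theorem gives, locally uniformly in $\theta$,
$$B_j(\theta,U)=\sum_{\gamma\in\mathcal G_j,\ |\gamma|<r}\frac{M_{j\gamma}}{\gamma!}\nabla^{|\gamma|+1}F_\theta(0)[U^\gamma]+O(\|U\|^r). \tag{15}$$

We claim that $U_j=O(\tau^{\min(o_j,r)})$ for all $j\in R$ and all $r\ge1$. The case $r=1$ holds because $V$ is bounded. Assume the claim for $r$. By (12), every $\gamma\in\mathcal G_j$ satisfies
$$\sum_i\gamma_i\min(o_i,r)\ge\min(\gamma\cdot o,\,r)\ge\min(o_j-1,\,r).$$
The remainder in (15) is $O(\tau^r)$. So (14) gives $\dot U_j=O(\tau^{\min(o_j-1,r)})$, and integration proves the claim for $r+1$. Thus $U_j=O(\tau^{o_j})$.

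Now take $r=o_j$ in (15). The remainder, the terms with $\gamma\notin\mathcal G_j^*$, and the term $O(\|U_j\|)$ in (14) are all $O(\tau^{o_j})$. The terms with $\gamma\in\mathcal G_j^*$ involve only variables of smaller order. By induction on $o_j$ and the continuity of $P_j$ and $\bar\theta$,
$$\dot U_j=\tau^{o_j-1}\big(o_jK_j+o(1)\big).$$
Integration proves the lemma. ∎

**Lemma A.3 (No cancellation).** *For Lebesgue-almost every $(\theta,c)$, all the vectors $K_j$, $j\in R$, are nonzero.*

*Proof.* **Step 1: Reduction to one parameter value.** Fix $\varsigma\in\{\pm1\}^{d_1}$. Define $K_j^\varsigma$ by (13), with $|\partial_kF_\theta(0)|$ replaced by $\varsigma_k\partial_kF_\theta(0)$. At each $(\theta,c)$, some choice of $\varsigma$ makes all denominators positive and gives $K^\varsigma=K$.

Since $\rho_j>0$, all numerators and denominators in the modified recursion are real analytic on the connected set $\Omega=\mathbb R^{\dim\theta}\times(0,\infty)^R$. Multiplying the first coordinate $K^\varsigma_{1j}$ by a large power of the product of the denominators gives a real analytic function on $\Omega$.

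A real analytic function on a connected open set either vanishes identically or has a zero set of measure zero (Mityagin, 2020). It is therefore enough to find, for each $\varsigma$, one point at which all denominators are positive and every $K^\varsigma_{1j}$ is nonzero.

**Step 2: A network with one path.** Since $\sigma$ is analytic and not a polynomial, each of its derivatives has countably many zeros. Choose $b$ with $\sigma^{(r)}(b)\ne0$ for all $r\ge1$. We choose $\theta$ so that $F_\theta(z)=\varphi(z_1)$, where
$$\varsigma_1\varphi'(0)>0,\qquad\varphi^{(r)}(0)\ne0\quad\text{for }1\le r\le\max_jo_j .$$

For $D=1$, take $\varphi(z)=\pm\sigma(z+b)$. For $D\ge2$, keep one neuron in each layer and take
$$\varphi(z)=\pm\psi\big(b+\zeta\sigma(z+b)\big).$$
Here $\psi$ is the composition of the last $D-1$ hidden layers, with unit weights and with biases chosen so that $\psi'(b)=\sigma'(b)^{D-1}\ne0$. Then
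$$\varphi^{(r)}(0)=\pm\zeta\,\psi'(b)\,\sigma^{(r)}(b)+O(\zeta^2),$$
so a small $\zeta>0$ works. In both cases, the output sign is chosen to match $\varsigma_1$.

**Step 3: Choice of the scales.** At this $\theta$, all denominators are positive for every $c$; those with $k\ne1$ equal $\varepsilon$. The scalars $x_j=K^\varsigma_{1j}$ satisfy
$$x_j=\frac{c_j^2}{o_j\,(c_j\rho_j|\varphi'(0)|+\varepsilon)}\,H_j(x),\qquad H_j(x)=\sum_{\gamma\in\mathcal G_j^*}\frac{M_{j\gamma}\,\varphi^{(|\gamma|+1)}(0)}{\gamma!}\,x^\gamma .$$
Each $H_j$ is a nonzero polynomial in the variables of smaller order. The factor in front of it takes every value in $(0,\infty)$ as $c_j$ varies.

List the variables by nondecreasing $o_j$. Suppose that the vectors of coordinates preceding $j$ that can be attained by varying their scales contain a nonempty open set $O$, on which no coordinate is zero. Then
$$\{(x,x_j):x\in O,\ x_jH_j(x)>0\}$$
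is again nonempty, open and attainable, and has no zero coordinate. For the first variable, $H_j$ is a nonzero constant, which starts the induction. Hence some $c$ makes every $x_j$ nonzero. ∎

### A.5 Proof of Theorem 4.3

Fix $(\theta^0,c_S)$ outside the null set given by Lemma A.3. By Lemma A.2, there is $\tau_0>0$ such that
$$\bar W_j(\tau)\ne0\qquad\text{for all }j\in R,\ 0<\tau\le\tau_0. \tag{16}$$
By (5) and (6),
$$\frac{2\log T}{n}\le\kappa^2\le\frac{C\log(dn)}{n}.$$
Taking the constant in $n\ge C\log d$ large enough therefore makes $\kappa$ as small, and $\kappa\sqrt n$ as large, as we wish. In particular, we may assume $\kappa\le1$.

With probability at least $1-2\delta$, the conclusions of Lemma A.1 and of Theorem 4.1 with $A=S$ both hold. We work on this event, on which the actual run is the oracle run on $S$.

**Step 1: No variable outside $R$ enters.** Suppose $w^{t-1}\in\mathcal M$ and $j\in S\setminus R$. By (10) and Lemma A.1,
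$$\|u_j^t\|\le Cn^{-1/2}/\varepsilon\le\kappa .$$
Hence $W_j^t=0$. By induction, $\hat S_t\subseteq R$ for all $t\le T$.

**Step 2: The iterates follow the flow.** In each coordinate, $|\bar G|\le Q\le Q+\sqrt{v^t}$. Evaluating $\bar G$ and $Q$ at $w^{t-1}$, we obtain
$$\Big|\frac{m^t}{\sqrt{v^t}+\varepsilon}-\frac{\bar G}{Q+\varepsilon}\Big|\le\frac{|m^t-\bar G|}{\varepsilon}+\frac{|v^t-Q^2|}{\varepsilon^2}\le C(n^{-1/2}+\beta^t).$$
By (4), thresholding moves each of the $|S|$ columns by at most $\kappa\eta$. Therefore
$$\big\|w^t-w^{t-1}+\eta V(w^{t-1})\big\|\le C\eta\,(n^{-1/2}+\beta^t+\kappa).$$

The points $\bar w(\eta t)$ also lie in the cube $K$, on which $V$ is Lipschitz. They satisfy the same recursion with error at most $C\eta^2$. Moreover, $\eta T\le\bar\tau+1$ and $\sum_t\eta\beta^t\le n^{-1/2}$. The discrete Gronwall inequality gives
$$\max_{t\le T}\|w^t-\bar w(\eta t)\|\le C(n^{-1/2}+\kappa)\le C\kappa,$$
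which proves (iii).

**Step 3: Every variable in $R$ enters.** Let $\tau'=\min(\bar\tau,\tau_0)$ and $t'=\lceil\tau'n^2\rceil\le T$. By Step 2 and (16), for $j\in R$,
$$\|W_j^{t'}\|\ge\|\bar W_j(\tau')\|-C\kappa-C\eta>0$$
once the constant in $n\ge C\log d$ is large enough. Together with Step 1, this gives $\hat S_{t'}=R$ and proves (i). If $\bar\tau\le\tau_0$, then $t'=T$, which proves (ii). ∎

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*.

Baek, B., Song, M. and Yun, C. (2025). Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. arXiv:2510.26303.

Balles, L. and Hennig, P. (2018). Dissecting Adam: the sign, magnitude and variance of stochastic gradients. *ICML*.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 791–806.

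Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Declèves, A., Boursier, E. and Flammarion, N. (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*.

Du, J., Li, Z., Gu, Z. and Feng, L. (2025). A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565.

Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association* 64, 1278–1302.

Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.

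Kingma, D. P. and Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.

Luo, B. and Halabi, S. (2025). Sparse-input neural network using group concave regularization. *Transactions on Machine Learning Research*. arXiv:2307.00344.

Mahsereci, M., Balles, L., Lassner, C. and Hennig, P. (2017). Early stopping without a validation set. arXiv:1703.09580.

Mityagin, B. (2020). The zero set of a real analytic function. *Mathematical Notes* 107, 529–530.

Orvieto, A. and Gower, R. (2025). In search of Adam's secret sauce. *NeurIPS*.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory* 53, 4655–4666.

van Cutsem, M., Sardy, S. and Ma, X. (2024). Validation-free sparse learning: a phase transition approach to feature selection. arXiv:2411.17180.

Vural, N. M. and Erdogdu, M. A. (2024). Pruning is optimal for learning sparse features in high-dimensions. arXiv:2406.08658.

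Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Xie, S. and Li, Z. (2024). Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454.

Yun, J., Lozano, A. C. and Yang, E. (2021). Adaptive proximal gradient methods for structured neural networks. *NeurIPS*.
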